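# A short convergence proof for the subgradient extragradient method with double inertial steps for quasi-monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the weak convergence theorem of Li and Wang for the double inertial subgradient extragradient method in a real Hilbert space. As in their theorem, the operator is quasi-monotone and Lipschitz continuous, satisfies a weak closedness condition at zero and does not vanish on the feasible set, and the Minty problem is solvable. The proof rests on a nonnegative Lyapunov function that contains a positive part. It keeps the bounds of Li and Wang on the inertial and relaxation parameters, but it does not need these parameters to be nondecreasing. Strong convergence for strongly pseudo-monotone operators follows from the same estimates.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:H\to H$ be continuous. The variational inequality problem (VIP) asks for a point $v\in C$ with

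$$\langle Av,y-v\rangle\ge 0,\quad \forall y\in C. \tag{1}$$

Its Minty form asks for $v\in C$ with $\langle Ay,y-v\rangle\ge0$ for all $y\in C$. We write $S$ and $S_D$ for the respective solution sets.

Korpelevich's extragradient method [7] solves monotone Lipschitz problems with two projections onto $C$ per iteration. Censor, Gibali and Reich [4] replaced the second one by a projection onto a half-space $T_n\supset C$:

$$y_n=P_C(x_n-\lambda Ax_n),\qquad x_{n+1}=P_{T_n}(x_n-\lambda Ay_n).$$

Shehu, Iyiola and Reich [12] studied a relaxed version with one inertial step, and Yao, Iyiola and Shehu [15] added a second inertial step. Li and Wang [8] allowed both inertial parameters to vary and used a non-monotone step size. Their main theorem [8, Theorem 3.6] gives weak convergence of this method, Algorithm 1 below, for quasi-monotone operators under the conditions recalled in Sect. 3.

The proof in [8] follows the pattern of Alvarez and Attouch [1]. For $p\in S_D$, it first shows that a quantity of the form

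$$\|x_n-p\|^2-\gamma_n\|x_{n-1}-p\|^2+\sigma_n\|x_n-x_{n-1}\|^2 \tag{2}$$

is eventually nonincreasing, by comparing the parameters at consecutive indices. Since (2) has a negative term, a second argument is needed to bound the iterates and to bound (2) from below. A lemma on second-order recursive inequalities then gives the convergence of $\|x_n-p\|$. Finally, the weak cluster points are identified by a nested case analysis.

Singh and Chandok [13] recently treated double inertia in the same way. The most economical analyses of inertia known to us are those of Maulén, Fierro and Peypouquet [10], for one inertial step, and of Cortild and Peypouquet [5], for two. Both assume that the coefficient corresponding to $\gamma_n$ is nondecreasing, and the proof in [10] still has the first three stages above. The alternative that a cluster point is a Minty solution or a zero of $A$ appears in Liu and Yang [9]. A recent version of the case analysis can be found in [14].

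**Contributions:**

- We prove [8, Theorem 3.6] using, in place of (2), the function
$$\|x_n-p\|^2+c\,\Big[\|x_n-p\|^2-\|x_{n-1}-p\|^2+(K+2)\|x_n-x_{n-1}\|^2\Big]_+,$$
where $c,K>0$ are constants. It dominates $\|x_n-p\|^2$, and one descent inequality for it replaces the first three stages. We have not found this function in earlier work.
- We replace the case analysis by one application of quasi-monotonicity on a small ball.
- The inertial and relaxation parameters are never compared at different indices. Hence the assumption in [8] that these three sequences are nondecreasing can be dropped, with the other hypotheses kept, in both the weak and the strong convergence theorem.

Sect. 2 lists the textbook facts that we use. Sect. 3 proves weak convergence, and Sect. 4 proves strong convergence.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $[t]_+=\max\{t,0\}$.

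**Definition 2.1.** An operator $A:H\to H$ is called

(i) *$L$-Lipschitz continuous* ($L>0$) if $\|Ax-Ay\|\le L\|x-y\|$ for all $x,y\in H$;

(ii) *quasi-monotone* if $\langle Ax,y-x\rangle>0$ implies $\langle Ay,y-x\rangle\ge0$ for all $x,y\in H$;

(iii) *$\eta$-strongly pseudo-monotone* ($\eta>0$) if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge\eta\|y-x\|^2$ for all $x,y\in H$.

Expanding the squares gives the following identities.

**Lemma 2.2.** *For $a,b\in H$ and $t\in\mathbb R$,*

(i) $\|(1-t)a+tb\|^2=(1-t)\|a\|^2+t\|b\|^2-t(1-t)\|a-b\|^2$;

(ii) $\|a-tb\|^2=(1-t)\big(\|a\|^2-t\|b\|^2\big)+t\|a-b\|^2$.

**Lemma 2.3.** ([3]) *If $Q\subset H$ is nonempty, closed and convex, then the metric projection $P_Q$ satisfies $\langle x-P_Qx,\,q-P_Qx\rangle\le0$ for all $x\in H$ and $q\in Q$.*

**Lemma 2.4.** (Opial [11]; see also [3]) *Let $F\subset H$ be nonempty. Suppose that $\lim_n\|x_n-p\|$ exists for every $p\in F$ and that every sequential weak cluster point of $\{x_n\}$ lies in $F$. Then $\{x_n\}$ converges weakly to a point of $F$.*

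## 3. Weak convergence

We use the following conditions, in which $\epsilon>2$, $\delta$ and $\alpha$ are constants.

- **(C1)** $C\subset H$ is nonempty, closed and convex.
- **(C2)** $A:H\to H$ is quasi-monotone.
- **(C3)** $A$ is $L$-Lipschitz continuous, and $Av=0$ whenever $v_k\rightharpoonup v$ and $\liminf_k\|Av_k\|=0$.
- **(C4)** $S_D\ne\emptyset$.
- **(C5)** $0\le\delta_n\le\theta_n\le1$.
- **(C6)** $\delta_n\le\delta<\frac{\epsilon-\sqrt{2\epsilon}}{\epsilon}$.
- **(C7)** $0<\alpha\le\alpha_n\le\frac1{1+\epsilon}$.

Conditions (C1)–(C4) are those of [8]. Conditions (C5)–(C7) follow from the parameter conditions of [8], which require in addition that $\delta<\theta_1$ and that $\{\theta_n\}$, $\{\delta_n\}$ and $\{\alpha_n\}$ be nondecreasing.

**Algorithm 1** (Li and Wang [8])

1. Choose $x_0,x_1\in H$, $\mu\in(0,1)$, $\lambda_1>0$ and numbers $a_n\ge0$ with $\sum_n a_n<\infty$. Set $n=1$.

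2. Compute
$$\begin{aligned}
z_n&=x_n+\delta_n(x_n-x_{n-1}), & w_n&=x_n+\theta_n(x_n-x_{n-1}),\\
y_n&=P_C(w_n-\lambda_nAw_n), & u_n&=P_{T_n}(w_n-\lambda_nAy_n),
\end{aligned}$$
where $T_n=\{w\in H:\langle w_n-\lambda_nAw_n-y_n,\,w-y_n\rangle\le0\}$. With $R_n=\|w_n-y_n\|^2+\|u_n-y_n\|^2$, put
$$\lambda_{n+1}=\begin{cases}\min\left\{\dfrac{\mu R_n}{2\langle Aw_n-Ay_n,u_n-y_n\rangle},\ \lambda_n+a_n\right\}&\text{if }\langle Aw_n-Ay_n,u_n-y_n\rangle>0,\\[2mm] \lambda_n+a_n&\text{otherwise.}\end{cases} \tag{3}$$
Stop if $w_n=y_n=x_n$.

3. Compute $x_{n+1}=(1-\alpha_n)z_n+\alpha_nu_n$.

4. Increase $n$ by one and return to step 2.

**Remark 3.1.** If the algorithm stops, then $x_n\in S$ by Lemma 2.3. If also $Ax_n\neq0$, then Lemma 3.5 below, applied to a constant sequence, gives $x_n\in S_D$. From now on we assume that the algorithm generates an infinite sequence.

The first lemma is the standard step size and extragradient estimate (cf. [4, 8, 9]). We state it for all $p\in C$, so that it will also serve to identify the cluster points.

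**Lemma 3.2.** *Assume (C1) and (C3). Then $\{\lambda_n\}$ has a positive limit, so $\kappa_n:=1-\mu\lambda_n/\lambda_{n+1}\to1-\mu>0$. Moreover,*

$$\kappa_nR_n+2\lambda_n\langle Ay_n,y_n-p\rangle\le\|w_n-p\|^2-\|u_n-p\|^2,\quad\forall p\in C. \tag{4}$$

*Proof.* Since $2\langle Aw_n-Ay_n,u_n-y_n\rangle\le LR_n$, rule (3) gives $\min\{\mu/L,\lambda_n\}\le\lambda_{n+1}\le\lambda_n+a_n$. Thus $\lambda_n\ge\min\{\mu/L,\lambda_1\}$, and $\lambda_n+\sum_{k\ge n}a_k$ is nonincreasing. Hence $\{\lambda_n\}$ has a positive limit.

By Lemma 2.3, $p\in C\subset T_n$. Lemma 2.3 for $P_{T_n}$ and the inclusion $u_n\in T_n$ give, respectively,

$$\begin{aligned}
\langle w_n-u_n,p-u_n\rangle&\le\lambda_n\langle Ay_n,p-u_n\rangle,\\
\langle w_n-y_n,u_n-y_n\rangle&\le\lambda_n\langle Aw_n,u_n-y_n\rangle .
\end{aligned}$$

Twice the sum of these inequalities reads

$$\|u_n-p\|^2-\|w_n-p\|^2+R_n\le2\lambda_n\langle Ay_n,p-y_n\rangle+2\lambda_n\langle Aw_n-Ay_n,u_n-y_n\rangle .$$

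By (3), the last term is at most $\mu\lambda_nR_n/\lambda_{n+1}$. ∎

The next lemma is the main step.

**Lemma 3.3.** *Assume (C1) and (C3)–(C7). Then $\{x_n\}$ is bounded, $x_n-x_{n-1}\to0$, and $\lim_n\|x_n-p\|$ exists for every $p\in S_D$.*

*Proof.* Put

$$K=\epsilon(1-\delta),\qquad c=\epsilon/K,\qquad \gamma_n=(1-\alpha_n)\delta_n+\alpha_n\theta_n .$$

By (C6), $K>\sqrt{2\epsilon}$, so $K>2c$ and $K>1$. By (C5)–(C7),

$$1-\gamma_n\ge(1-\alpha_n)(1-\delta_n)\ge\frac K{1+\epsilon}\ge\frac K{K+\epsilon}=\frac1{1+c}.$$

Thus $(1+c)\gamma_n\le c$. Also $\gamma_n\ge\delta_n\ge 0$ by (C5).

Fix $p\in S_D$ and set

$$\varphi_n=\|x_n-p\|^2,\qquad D_n=\|x_n-x_{n-1}\|^2,\qquad G_n=\big[\varphi_n-\varphi_{n-1}+(K+2)D_n\big]_+ .$$

For $t\in[0,1]$, Lemma 2.2(i) with $-t$ in place of $t$ gives

$$\begin{aligned}
\|x_n+t(x_n-x_{n-1})-p\|^2&=\varphi_n+t(\varphi_n-\varphi_{n-1})+t(1+t)D_n\\
&\le\varphi_n+t(\varphi_n-\varphi_{n-1}+2D_n).
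\end{aligned}\tag{5}$$

Since $(x_{n+1}-x_n)-\delta_n(x_n-x_{n-1})=\alpha_n(u_n-z_n)$, Lemma 2.2(ii) gives

$$K(D_{n+1}-\delta_nD_n)\le\frac{K\alpha_n^2}{1-\delta_n}\|u_n-z_n\|^2\le\alpha_n(1-\alpha_n)\|u_n-z_n\|^2, \tag{6}$$

where we used $K/(1-\delta_n)\le\epsilon$ and $\epsilon\alpha_n\le1-\alpha_n$.

Choose $N$ such that $\kappa_n>0$ for all $n\ge N$, and let $n\ge N$. As $p\in S_D$ and $y_n\in C$, the left side of (4) is nonnegative, so $\|u_n-p\|\le\|w_n-p\|$. Lemma 2.2(i), followed by (5) and (6), now yields

$$\begin{aligned}
\varphi_{n+1}&\le(1-\alpha_n)\|z_n-p\|^2+\alpha_n\|w_n-p\|^2-\alpha_n(1-\alpha_n)\|u_n-z_n\|^2\\
&\le\varphi_n+\gamma_n(\varphi_n-\varphi_{n-1}+2D_n)-K(D_{n+1}-\delta_nD_n).
\end{aligned}$$

Because $\delta_n\le\gamma_n$, it follows that

$$\varphi_{n+1}-\varphi_n+KD_{n+1}\le\gamma_nG_n. \tag{7}$$

Add $2D_{n+1}$ to both sides and take positive parts. The right side is nonnegative, so

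$$G_{n+1}\le\gamma_nG_n+2D_{n+1}. \tag{8}$$

Adding $c$ times (8) to (7) and using $(1+c)\gamma_n\le c$, we obtain

$$\varphi_{n+1}+cG_{n+1}+(K-2c)D_{n+1}\le\varphi_n+cG_n,\quad\forall n\ge N. \tag{9}$$

Since $K>2c$, the nonnegative sequence $\{\varphi_n+cG_n\}$ converges and $D_n\to0$. In particular, $\{x_n\}$ is bounded. Boundedness and $D_n\to0$ give $\varphi_n-\varphi_{n-1}\to0$. Hence $G_n\to0$, and $\{\varphi_n\}$ converges. ∎

**Lemma 3.4.** *Assume (C1) and (C3)–(C7). Then $x_n-y_n\to0$, and $\limsup_n\langle Ay_n,y_n-p\rangle\le0$ for every $p\in C$.*

*Proof.* By Lemma 3.3 and $\alpha_n\ge\alpha$, the vectors $w_n-x_n$, $z_n-x_n$ and $u_n-z_n=(x_{n+1}-z_n)/\alpha_n$ tend to $0$. So $\{u_n\}$ and $\{w_n\}$ are bounded and $u_n-w_n\to0$. Therefore the right side of (4) tends to $0$ for every $p\in C$.

Taking $p\in S_D$ in (4) gives $R_n\to0$, and hence $x_n-y_n\to0$. For arbitrary $p\in C$, drop the eventually nonnegative term $\kappa_nR_n$ from (4) and divide by $2\lambda_n$, which has a positive limit. ∎

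The last lemma does not involve the algorithm. Its ball argument adapts a device from subgradient methods for quasiconvex minimization (see Kiwiel [6]). Aussel and Hadjisavvas [2] use a related neighbourhood argument for quasi-monotone operators.

**Lemma 3.5.** *Assume (C1)–(C3). Let $v_k\in C$ and $v_k\rightharpoonup v$, and suppose that $\limsup_k\langle Av_k,v_k-p\rangle\le0$ for every $p\in C$. Then $v\in S_D$ or $Av=0$.*

*Proof.* The set $C$ is weakly closed, so $v\in C$. If $v\notin S_D$, there is $p\in C$ with

$$\lim_k\langle Ap,v_k-p\rangle=\langle Ap,v-p\rangle>0.$$

Since $A$ is continuous at $p$ and $\{v_k\}$ is bounded, there are $r>0$ and $k_0$ such that $\langle Aq,v_k-q\rangle>0$ for all $k\ge k_0$ and all $q\in H$ with $\|q-p\|\le r$. For these $k$ and $q$, (C2) gives $\langle Av_k,v_k-q\rangle\ge0$. Consequently,

$$r\|Av_k\|=\sup_{\|q-p\|\le r}\langle Av_k,q-p\rangle\le\langle Av_k,v_k-p\rangle,\quad\forall k\ge k_0 .$$

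Thus $\|Av_k\|\to0$, and $Av=0$ by (C3). ∎

**Theorem 3.6.** *Assume (C1)–(C7) and that $Ax\ne0$ for all $x\in C$. Then the sequence $\{x_n\}$ generated by Algorithm 1 converges weakly to a point of $S_D$.*

*Proof.* Suppose that $x_{n_k}\rightharpoonup v$. By Lemma 3.4, the sequence $v_k=y_{n_k}$ satisfies the hypotheses of Lemma 3.5. As $v\in C$, we have $Av\ne0$, so $v\in S_D$. By Lemma 3.3, $\lim_n\|x_n-p\|$ exists for every $p\in S_D$. Lemma 2.4 with $F=S_D$ completes the proof. ∎

**Remark 3.7.** The expansions behind (5) and (6) are the usual ones, and they also occur in [8]. Taking positive parts is an idea of Alvarez and Attouch [1], who apply it to $\varphi_n-\varphi_{n-1}$ once $\sum_n D_n<\infty$ has been assumed or proved separately. The new step is to put $(K+2)D_n$ inside the positive part. The single estimate (7) then controls both $\varphi_{n+1}$ and $G_{n+1}$, and the quantity (2) is not needed.

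## 4. Strong convergence

The same lemmas give [8, Theorem 4.1], again without monotonicity of the parameter sequences.

**Theorem 4.1.** *Assume (C1) and (C3)–(C7), and let $A$ be $\eta$-strongly pseudo-monotone. Then the sequence $\{x_n\}$ generated by Algorithm 1 converges strongly to a point of $S$.*

*Proof.* Take $p\in S_D$. For $y\in C$ and $t\in(0,1]$, the Minty inequality at $p+t(y-p)$ gives $\langle A(p+t(y-p)),y-p\rangle\ge0$. Letting $t\to0$ shows that $p\in S$. In particular $\langle Ap,y_n-p\rangle\ge0$, so

$$\eta\|y_n-p\|^2\le\langle Ay_n,y_n-p\rangle .$$

By Lemma 3.4, $y_n\to p$ and $x_n\to p$. ∎
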